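# Sufficiency of Cut-Generating Functions with Integer Variables: An Exact Condition for Mixed-Integer Sets and an Independence Result for Pure Integer Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cut-generating functions (CGFs) produce valid inequalities for sets $\{x\ge 0: Ax\in\mathcal B\}$ one column at a time. For continuous variables, Kılınç-Karzan and Yang gave sufficient conditions, and separate necessary conditions, for CGFs to produce all cuts. We allow any subset of the variables to be integer. For every real matrix $A$ and every nonempty closed set $\mathcal B$ not containing the origin, we compute the set described by cut-generating pairs. For nonempty feasible sets, this yields a necessary and sufficient condition for these pairs to describe the closed convex hull, which answers the mixed-integer case of a question of Basu, Conforti and Di Summa. In the pure integer model we obtain exact conditions for measurable functions. We also obtain them for arbitrary functions when $\mathcal B$ is a finite union of *layered* sets, which covers the mixed-integer points of any polyhedron. Some such restriction is unavoidable: we give a closed semialgebraic instance with three integer variables whose only nontrivial facet is generated by a CGF if and only if the continuum hypothesis holds. If ZFC is consistent, it does not decide whether CGFs describe the convex hull of this instance.

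## 1 Introduction

We consider disjunctive sets with integrality constraints,
$$X=S(A,\mathcal Z,\mathcal B):=\{x\in\mathcal Z: Ax\in\mathcal B\},\qquad \mathcal Z:=\{x\in\mathbb R^n_+: x_j\in\mathbb Z\ \text{ for } j\in I\}.$$
Here $A\in\mathbb R^{m\times n}$, the set $I\subseteq\{1,\dots,n\}$ indexes the integer variables, and $C$ is its complement. Throughout, $\mathcal B\subset\mathbb R^m$ is nonempty and closed, and $0\notin\mathcal B$. A *cut* is an inequality $\mu^\top x\ge1$. A CGF depends only on $\mathcal B$ and computes each coefficient of a valid cut from the corresponding column of $A$. In the mixed-integer model one uses a pair of functions, one for each type of variable.

These functions go back to Gomory and Johnson [7]. For $I=\emptyset$ and a translated lattice $\mathcal B$, their sufficiency was studied by Zambelli [16]. Conforti et al. [3] introduced the framework with a general $\mathcal B$ and found cuts that no CGF generates. Cornuéjols, Wolsey and Yıldız [4] proved that every valid cut is generated when $I=\emptyset$ and $\mathcal B\subseteq\operatorname{cone}(A)$. Kılınç-Karzan and Yang [11], building on [10], weakened this assumption. Their main results are a sufficient condition [11, Proposition 3.11 and Corollary 3.12] and a necessary condition [11, Corollary 4.4]. The two do not match, and both concern continuous variables only.

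With integer variables, Yıldız and Cornuéjols [15] studied minimal CGFs for general $\mathcal B$. Basu, Conforti, Di Summa and Paat [2] determined what CGFs describe when $\mathcal B=b+\mathbb Z^m$. For a general closed $\mathcal B$, Basu, Conforti and Di Summa [1, Remark 2.1] asked whether CGFs describe $\overline{\operatorname{conv}}(X)$ in the continuous, mixed-integer and pure integer models. This is also the open question cited in [11].

Sufficiency has two meanings here, and we study both:

1. Do the generated inequalities, possibly infinitely many, together imply all valid ones?
2. Is a given valid inequality generated by a single function or pair?

Our results are as follows.

**Mixed-integer sets.** Let $\mathcal B_\infty$ be the asymptotic cone of $\mathcal B$ and $\mathcal R=\{r\ge0:Ar\in\mathcal B_\infty\}$. Together with $x\ge0$, the cuts generated by pairs describe exactly
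$$[1,\infty)\operatorname{conv}(X)+\operatorname{conv}(\mathcal R).$$
When $X\ne\emptyset$, they therefore imply all valid cuts if and only if $\mathcal R\subseteq\operatorname{cl}\operatorname{cone}(X)$. Theorem 3.1 proves this, together with the corresponding criteria for describing $\overline{\operatorname{conv}}(X)$. For the second question, the exact condition is a penalty inequality (Lemma 2.2). From it we extend the geometric conditions of [11] to integer variables and arbitrary right-hand sides (Proposition 3.2). As in [11], those geometric conditions do not decide the cases of equality; the penalty inequality does.

**Pure integer sets.** Here the function needs no continuous partner, so it may be discontinuous or nonmeasurable. We answer both questions for measurable functions (Proposition 4.1). We also answer both for arbitrary functions when $\mathcal B$ is a finite union of layered sets (Theorem 4.4). The cone $\mathcal R$ is then replaced by one that depends on the rational dependencies in the data.

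**Independence.** For arbitrary functions and arbitrary closed $\mathcal B$, the pure integer question cannot be settled within ZFC, assuming ZFC is consistent. Theorem 5.2 gives an explicit instance, defined by linear and quadratic constraints with integer coefficients, for which both answers depend on the axioms of set theory. Consequently, no provably correct criterion for this model can be phrased only in terms of real numbers and sequences (Corollary 5.3).

Section 2 fixes notation and relates CGFs to penalties. Sections 3, 4 and 5 prove the three groups of results in turn.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the $\ell_1$-norm and measure distances in it. The all-ones vector is $\mathbf 1$, and $\chi[\cdot]$ equals $1$ if the enclosed statement holds and $0$ otherwise. The columns of $A$ are $A_j$, and $A_C,A_I$ are its column submatrices. For a set $S$, we write $\operatorname{cone}(S)$, $\operatorname{Rec}(S)$ and $\sigma_S$ for the generated convex cone, the recession cone and the support function. The asymptotic cone of $S$ is
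$$S_\infty:=\{\lim_k\lambda_ks^k:\ s^k\in S,\ 0<\lambda_k\to0\}.$$
Since $X$ is closed and $0\notin X$, we can fix $\eta>0$ with $\mathbf 1^\top x>\eta$ on $X$.

### 2.1 Valid Inequalities and Cut-Generating Functions

We abbreviate $\mu^\top x\ge\mu_0$ by $(\mu;\mu_0)$.

**Definition 2.1.** A pair of functions $\psi,\pi:\mathbb R^m\to\mathbb R$ is *$\mu_0$-valid* if
$$\sum_i\psi(r_i)s_i+\sum_j\pi(p_j)y_j\ge\mu_0$$
for every finite sum $\sum_i r_is_i+\sum_jp_jy_j\in\mathcal B$ with $s_i\in\mathbb R_+$ and $y_j\in\mathbb Z_+$. Such a pair *generates* $(\mu;\mu_0)$ if $\psi(A_j)\le\mu_j$ for $j\in C$ and $\pi(A_j)\le\mu_j$ for $j\in I$.

A single function $\pi$ is a *$\mu_0$-valid integer function* if the condition holds for sums without the terms $r_is_i$. When $C=\emptyset$, it *generates* $(\mu;\mu_0)$ if $\pi(A_j)\le\mu_j$ for all $j$. For $\mu_0=1$ we speak of *cut-generating pairs* and *integer CGFs*.

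If $I=\emptyset$, generation by a pair is generation by a CGF $\psi$ in the sense of [3, 11], because one can take $\pi=\psi$.

For a given class of functions or pairs, let $P$ be the set of $x\ge0$ satisfying all generated inequalities. Let $P^1$ be the set of $x\ge0$ satisfying all generated cuts. Every valid pair or function is dominated by a minimal one [1, Section 2], so the question of [1] is whether $P^1=\overline{\operatorname{conv}}(X)$.

### 2.2 Cut-Generating Functions and Penalties

The next two lemmas use the value function construction of subadditive duality [9]. Condition (1) is an exact penalty condition of the kind studied in [6]. For $I=\emptyset$, it is the linear programming dual of the condition on truncated support functions in [10, 11].

**Lemma 2.2.** *The inequality $(\mu;\mu_0)$ is generated by a pair if and only if, for some $\rho\ge0$,*
$$\mu^\top x+\rho\operatorname{dist}(Ax,\mathcal B)\ge\mu_0\qquad\text{for all }x\in\mathcal Z.\tag{1}$$

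*Proof.* Suppose $(\psi,\pi)$ generates the inequality. Let $\rho\ge0$ bound all the values $\psi(\pm e_k)$. For $x\in\mathcal Z$ and $b\in\mathcal B$, write $b-Ax$ as a nonnegative combination of the vectors $\pm e_k$ with total weight $\|b-Ax\|$. Validity gives $\mu^\top x+\rho\|b-Ax\|\ge\mu_0$.

Conversely, assume (1) and set
$$\pi(u):=\inf_{x\in\mathcal Z}\{\mu^\top x+\rho\|u-Ax\|\}.$$
Define $\psi(u)$ in the same way with the extra constraint $x_I=0$. For $b\in\mathcal B$,
$$\mu_0-\rho\|u-b\|\le\pi(u)\le\psi(u)\le\rho\|u\|.$$
So both functions are finite, $\pi\ge\mu_0$ on $\mathcal B$, and $\pi(0)\le 0$. Since $\mathcal Z+\mathcal Z\subseteq\mathcal Z$, the function $\pi$ is subadditive. Also $\pi(su)\le s\psi(u)$ for $s\ge0$. Hence the pair is $\mu_0$-valid. Taking $x=e_j$ gives the required bounds at $A_j$. ∎

A *length* is a subadditive function $g:\mathbb R^m\to\mathbb R_+$ with $g(0)=0$ and $g(-u)=g(u)$. No continuity is assumed.

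**Lemma 2.3.** *Let $C=\emptyset$. The inequality $(\mu;\mu_0)$ is generated by an integer function $\pi$ if and only if some length $g$ satisfies*
$$\mu^\top x+g(b-Ax)\ge\mu_0\qquad\text{for all }x\in\mathcal Z,\ b\in\mathcal B.\tag{2}$$
*Given $\pi$, one can choose $g(u)\le\max\{\pi(u),\pi(-u)\}$. Given a Borel $g$, one can choose $\pi$ Borel.*

*Proof.* Given $\pi$, let $\tilde\pi(u)$ be the infimum of $\sum_i\pi(u_i)$ over all finite decompositions $u=\sum_iu_i$. The empty decomposition of $0$ is allowed. Validity gives $\tilde\pi(u)\ge\mu_0-\pi(b-u)$ for any $b\in\mathcal B$. Thus $\tilde\pi$ is finite and subadditive, with $\tilde\pi\le\pi$, $\tilde\pi(0)=0$, and $\tilde\pi\ge\mu_0$ on $\mathcal B$. Then $g(u):=\max\{\tilde\pi(u),\tilde\pi(-u)\}$ is a length, and
$$\mu_0\le\tilde\pi(b)\le\mu^\top x+g(b-Ax).$$

Given $g$, set $\pi(u):=\inf_{x\in\mathcal Z}\{\mu^\top x+g(u-Ax)\}$. By (2), $\pi(u)\ge\mu_0-g(b-u)$ for $b\in\mathcal B$. So $\pi$ is finite and at least $\mu_0$ on $\mathcal B$. It is subadditive, with $\pi(0)\le0$ and $\pi(A_j)\le\mu_j$. The infimum is countable, so $\pi$ is Borel if $g$ is. ∎

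### 2.3 The Set Described by Exact Penalties

Let $\delta:\mathcal Z\to\mathbb R_+$ be lower semicontinuous with zero set $X$. Call $(\mu;\mu_0)$ *$\delta$-exact* if $\mu^\top x+\rho\,\delta(x)\ge\mu_0$ on $\mathcal Z$ for some $\rho\ge0$. Define
$$\mathcal R_\delta:=\{\lim_k\lambda_kx^k:\ x^k\in\mathcal Z,\ 0<\lambda_k\to0,\ \lambda_k\delta(x^k)\to0\}.$$
This is a closed, possibly nonconvex, cone in $\mathbb R^n_+$ containing $0$.

**Proposition 2.4.** *The points $x\ge0$ satisfying all $\delta$-exact inequalities form the set $\operatorname{conv}(X)+\operatorname{conv}(\mathcal R_\delta)$. Those satisfying all $\delta$-exact cuts form the set $[1,\infty)\operatorname{conv}(X)+\operatorname{conv}(\mathcal R_\delta)$.*

*Proof.* A $\delta$-exact inequality is valid on $X$. Multiplying its defining inequality at $x^k$ by $\lambda_k$ shows that $\mu^\top r\ge0$ on $\mathcal R_\delta$. This gives one inclusion in each statement.

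We claim that $(\mu;\mu_0)$ is $\delta$-exact whenever
$$\mu^\top x>\mu_0\ \text{ on }X,\qquad \mu^\top r>0\ \text{ on }\mathcal R_\delta\setminus\{0\}.\tag{3}$$
If it is not, choose $x^k\in\mathcal Z$ with $\mu^\top x^k+k\delta(x^k)<\mu_0$, and put $\lambda_k=1/(1+\|x^k\|)$. Then $\lambda_k\delta(x^k)\to0$. If a subsequence of $x^k$ converges, its limit $x$ satisfies $\delta(x)=0$ and $\mu^\top x\le\mu_0$. Otherwise $\lambda_k\to0$, and a subsequence of $\lambda_kx^k$ converges to some $r\in\mathcal R_\delta$ with $\|r\|=1$ and $\mu^\top r\le0$. Both cases contradict (3).

Now let $T:=(X\times\{1\})\cup(\mathcal R_\delta\times\{0\})$ and $K:=\operatorname{cone}(T)$. The set $\mathbb R_+T$ is closed. Indeed, if $\lambda_k(x^k,1)\to(r,\lambda)$ with $x^k\in X$, then either $\lambda>0$ and $r/\lambda\in X$, or $\lambda=0$ and $r\in\mathcal R_\delta$. Hence $K$ is generated by the convex hull of a compact subset of the standard simplex, and so is closed. Since $0\notin X$, we have $(0,1)\notin K$. Therefore $K':=K+\mathbb R_+(0,-1)$ is closed too.

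The two sets in the statement are $\{x:(x,1)\in K\}$ and $\{x:(x,1)\in K'\}$. Suppose $\bar x\ge0$ lies outside one of them. Separation gives $(\mu,-\mu_0)$ that is nonnegative on the corresponding cone and has $\mu^\top\bar x<\mu_0$. For $K'$ we also have $\mu_0\ge0$. For small $\varepsilon>0$, the inequality $(\mu+\varepsilon\mathbf 1;\mu_0+\varepsilon\eta)$ satisfies (3) and still cuts off $\bar x$. In the case of $K'$ its right-hand side is positive, so it can be scaled to a cut. ∎

**Lemma 2.5.** *If $\delta(x)$ differs by a bounded function from $\min_{i\le k}\operatorname{dist}(M_ix,S_i)$, for matrices $M_i$ and nonempty sets $S_i$, then*
$$\mathcal R_\delta=\bigcup_{i\le k}\{r\ge0:M_ir\in(S_i)_\infty\}.$$

*Proof.* Bounded terms do not affect $\mathcal R_\delta$. Given a sequence $(\lambda_l,x^l)$ defining $r\in\mathcal R_\delta$, pass to a subsequence on which the minimizing index $i$ is constant. There are $s^l\in S_i$ with $\lambda_l\|M_ix^l-s^l\|\to0$, so $\lambda_ls^l\to M_ir$.

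Conversely, suppose $r\ge0$ and $\lambda_ls^l\to M_ir$, with $s^l\in S_i$ and $0<\lambda_l\to0$. Take $x^l=\lfloor r/\lambda_l\rfloor$, rounded coordinatewise. Then $\lambda_lx^l\to r$ and $\lambda_l\|M_ix^l-s^l\|\to0$. ∎

## 3 Necessary and Sufficient Conditions for Mixed-Integer Sets

In this section $I$ is arbitrary, and $P$ and $P^1$ refer to pairs.

**Theorem 3.1.** *Let $\mathcal R:=\{r\in\mathbb R^n_+:Ar\in\mathcal B_\infty\}$. Then*
$$P=\operatorname{conv}(X)+\operatorname{conv}(\mathcal R),\qquad P^1=[1,\infty)\operatorname{conv}(X)+\operatorname{conv}(\mathcal R).\tag{4}$$
*If $X\neq\emptyset$ and $H:=\overline{\operatorname{conv}}(X)$, then:*

(i) *$P=H$ if and only if $\mathcal R\subseteq\operatorname{Rec}(H)$;*

(ii) *every valid cut holds on $P^1$ if and only if $\mathcal R\subseteq\operatorname{cl}\operatorname{cone}(X)$;*

(iii) *$P^1=H$ if and only if $\mathcal R\cup X\subseteq\operatorname{Rec}(H)$.*

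*Proof.* Apply Lemma 2.2, Proposition 2.4 and Lemma 2.5 with $\delta(x)=\operatorname{dist}(Ax,\mathcal B)$. This gives (4).

The sets $P$ and $P^1$ are closed and contain $H$. By (4), $\mathcal R\subseteq\operatorname{Rec}(P)$ and $\mathcal R\cup X\subseteq\operatorname{Rec}(P^1)$. This proves necessity in (i) and (iii). Sufficiency follows from (4), writing $tx=x+(t-1)x$ for (iii).

For (ii), the left-hand side of a valid cut is nonnegative on $\operatorname{cl}\operatorname{cone}(X)$. If this cone contains $\mathcal R$, the cut holds on $P^1$ by (4). Otherwise, take $r\in\mathcal R\setminus\operatorname{cl}\operatorname{cone}(X)$ and $\nu$ with $\nu^\top r<0$ and $\nu^\top x\ge0$ on $X$. For small $\varepsilon>0$, the inequality $(\nu+\varepsilon\mathbf 1;\varepsilon\eta)$ is valid and its left-hand side is negative at $r$. It scales to a valid cut that is violated by $x+tr\in P^1$, for $x\in X$ and large $t$. ∎

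For $\mathcal B=b+\mathbb Z^m$ we have $\mathcal R=\mathbb R^n_+$, and (4) is the finite-dimensional form of [2, Theorem 2.14].

We next extend the conditions of [11] on a single inequality. Given $(\mu;\mu_0)$, put
$$D:=\{\lambda:A_C^\top\lambda\le\mu_C\},\qquad f(y,u):=\mu_I^\top y+\sigma_D(u),$$
$$\Omega:=\mathbb R^I_+\times\operatorname{cone}(A_C),\qquad E:=\{(y,b-A_Iy):y\in\mathbb Z_+^I,\ b\in\mathcal B\}\setminus\Omega.$$

**Proposition 3.2.** *Let $X\ne\emptyset$ and let $(\mu;\mu_0)$ be valid. It is generated by a pair if*
$$f>\mu_0\ \text{ on }\Omega\cap\operatorname{cl}(E),\qquad f>0\ \text{ on }(\Omega\cap E_\infty)\setminus\{0\}.$$
*The same conditions with weak inequalities are necessary.*

*Proof.* The polyhedron $D$ is nonempty. Otherwise, Farkas' lemma gives $s\ge0$ with $A_Cs=0$ and $\mu_C^\top s<0$, contradicting validity.

Define $f_\rho$ like $f$, using $D_\rho:=\{\lambda\in D:\|\lambda\|_\infty\le\rho\}$ in place of $D$. Consider only $\rho$ so large that $D_\rho$ meets every minimal face of $D$. The functions $f_\rho$ are continuous and positively homogeneous, and they increase to $f$. They equal $f$ on $\Omega$, while $f=+\infty$ on $(\mathbb R_+^I\times\mathbb R^m)\setminus\Omega$. By linear programming duality,
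$$\sigma_{D_\rho}(u)=\min_{s\ge0}\{\mu_C^\top s+\rho\|u-A_Cs\|\}.$$
So (1) says that $f_\rho(y,b-A_Iy)\ge\mu_0$ for all $y\in\mathbb Z_+^I$ and $b\in\mathcal B$. If $(y,b-A_Iy)\in\Omega$, this value equals $\min\{\mu^\top x:x\in\mathcal Z,\ x_I=y,\ Ax=b\}$, which is at least $\mu_0$. Thus (1) is equivalent to $f_\rho\ge\mu_0$ on $E$.

Necessity follows by continuity, homogeneity and $f\ge f_\rho$. For sufficiency, let $L$ be the closure of $\{(w,1)/(1+\|w\|):w\in E\}$, a compact set. A point $(w,t)\in L$ has either $t>0$ and $w/t\in\operatorname{cl}(E)$, or $t=0$ and $w\in E_\infty\setminus\{0\}$. So $f(w)>\mu_0t$ on $L$. The open sets $\{(w,t):f_\rho(w)>\mu_0t\}$ increase with $\rho$ and cover $L$. One of them therefore contains $L$. ∎

**Remark 3.3.** Lemma 2.2 and Proposition 3.2 do not use closedness of $\mathcal B$. For $I=\emptyset$ and $\mu_0=1$, the set $E$ is the set $\mathcal B_2=\mathcal B\setminus\operatorname{cone}(A)$ of [11]. When $0\notin\operatorname{cl}(\mathcal B)$, the hypotheses of [11, Proposition 3.11] imply our strict conditions. Our weak conditions give [11, Corollary 4.4] without its extremality assumption.

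**Example 3.1.** The condition $\mathcal B\subseteq\operatorname{cone}(A)$ of [4] no longer suffices when a variable is integer. Let $A$ be the $2\times2$ identity, $I=\{1\}$, and $\mathcal B=\{(0,1)\}\cup\{(k+\tfrac12,0):k\in\mathbb Z_+\}$. Then $X=\{(0,1)\}$ and $\mathcal R=\mathbb R_+e_1$. Hence $P^1=\{x:x_1\ge0,\ x_2\ge1\}$, on which the valid cut $x_2-x_1\ge1$ fails.

**Example 3.2.** As in [11, Example 4.5], let $A$ be the $2\times2$ identity and $\mathcal B=\{b:b\ge\mathbf 1\}\cup\{(k,-1/k):k=1,2,\dots\}$. For every $I$, we have $H=\{x:x\ge\mathbf 1\}$, and Theorem 3.1(iii) gives $P^1=H$. Yet no single pair generates $x_2\ge1$, because (1) fails at $(k,0)$ for large $k$. So our two questions can have different answers.

## 4 Necessary and Sufficient Conditions for Pure Integer Sets

From now on $C=\emptyset$, and $P$ and $P^1$ refer to integer functions. Since $\mathcal Z$ is discrete, every function on it is continuous. The proof of Theorem 3.1(i)–(iii) used only (4), so those criteria carry over whenever (4) holds with some cone.

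**Proposition 4.1.** *An inequality is generated by a Lebesgue measurable integer function if and only if it is $\delta$-exact for*
$$\delta(x):=\chi[x\notin X]+\operatorname{dist}(Ax,\mathcal B).$$
*Hence Theorem 3.1 holds for measurable integer functions, with the same cone $\mathcal R$.*

*Proof.* A $\delta$-exact inequality satisfies (2) with the Borel length $g(u)=\rho(\chi[u\ne0]+\|u\|)$.

Conversely, let $\pi$ be measurable and take $g(u)\le\max\{\pi(u),\pi(-u)\}$ from Lemma 2.3. Then $g$ is bounded on a set $U$ of positive measure. By Steinhaus' theorem, $U-U$ contains a ball about $0$, so $g$ is bounded on that ball. Subadditivity gives $g(u)\le\rho(1+\|u\|)$ for some $\rho$. Now (2) yields the required inequality for $x\notin X$, and validity yields it for $x\in X$. The last assertion follows from Proposition 2.4 and Lemma 2.5. ∎

In Example 3.2 with both variables integer, $x_2\ge1$ is $\delta$-exact with $\rho=1$. So measurable functions can generate more individual inequalities than pairs, although they describe the same sets.

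Nonmeasurable functions can describe smaller sets. For $\mathcal B=b+\mathbb Z^m$ this was shown in [2] using Hamel bases. We now determine their strength for a much wider class of sets.

**Definition 4.2.** A nonempty set $\mathcal B'\subseteq\mathbb R^m$ is *layered* if there are a linear subspace $V$ and a finitely generated subgroup $\Lambda$ of $\mathbb R^m$ such that:

- $\mathcal B'\subseteq V+\Lambda$;
- each slice $\mathcal B'\cap(h+V)$, $h\in\Lambda$, lies in the closure of its interior relative to $h+V$.

Every nonempty subset of $b+\mathbb Z^m$ is layered, with $V=\{0\}$. So is every nonempty set that is the closure of its interior, with $V=\mathbb R^m$.

For any polyhedron $Q$, rational or not, $Q\cap(b+\mathbb Z^p\times\mathbb R^{m-p})$ is a finite union of layered sets. To see this, split it according to the relative interiors of the faces $F$ of $Q$. Let $L$ be the linear space parallel to $F$, and put
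$$G=L\cap(\mathbb Z^p\times\mathbb R^{m-p}),\qquad V=L\cap(\{0\}\times\mathbb R^{m-p}).$$
A nonempty piece has the form $(b_F+G)\cap\operatorname{relint}(F)$. The group $G/V$ embeds in $\mathbb Z^p$ and so is finitely generated. The slices of the piece parallel to $V$ are relatively open.

The following lemma takes the place of Steinhaus' theorem.

**Lemma 4.3.** *For every length $g$ and linear subspace $V$, there is $\kappa$ such that each $v\in V$ is a limit of points $v'\in V$ with $g(v')\le\kappa(1+\|v\|)$.*

*Proof.* Let $U_l=\{v\in V:g(v)\le l\}$. By Baire's theorem, some $\operatorname{cl}(U_l)$ has nonempty interior in $V$. Since $U_l-U_l\subseteq U_{2l}$, the set $\operatorname{cl}(U_{2l})$ contains a ball of $V$ about $0$, of radius $\varepsilon$ say. Given $v$, put $k=\lfloor\|v\|/\varepsilon\rfloor+1$. Then $v/k$ is a limit of points of $U_{2l}$. Their multiples by $k$ converge to $v$ and have $g$-value at most $2lk$. ∎

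Suppose $\mathcal B=\bigcup_{i\le k}\mathcal B_i$, where $\mathcal B_i$ is layered with data $V_i,\Lambda_i$. Let $\Gamma_i:=V_i+\Lambda_i+A\mathbb Z^n$. The group $\Gamma_i/V_i$ is finitely generated and torsion-free, so
$$\Gamma_i=V_i\oplus\mathbb Zh_{i1}\oplus\dots\oplus\mathbb Zh_{iN_i}$$
for suitable vectors $h_{ij}$. Define the injective additive map
$$\phi_i:\Gamma_i\to V_i\times\mathbb R^{N_i},\qquad \phi_i\Big(v+\sum_jz_jh_{ij}\Big):=(v,z).$$
Let $\Phi_i$ be the matrix with columns $\phi_i(A_j)$.

**Theorem 4.4.** *Let $\mathcal B$ be a finite union of layered sets as above. An inequality is generated by an integer function if and only if it is $\delta$-exact for*
$$\delta(x):=\chi[x\notin X]+\min_{i\le k}\operatorname{dist}(\Phi_ix,\phi_i(\mathcal B_i)).$$
*Hence Theorem 3.1 holds for arbitrary integer functions, with $\mathcal R$ replaced by*
$$\mathcal R^{\mathbb Z}:=\bigcup_{i\le k}\{r\ge0:\Phi_ir\in\phi_i(\mathcal B_i)_\infty\}.$$

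*Proof.* We have $\Phi_ix=\phi_i(Ax)$ for $x\in\mathcal Z$, so the zero set of $\delta$ is $X$.

Suppose $(\mu;\mu_0)$ is $\delta$-exact with constant $\rho$. Extend $\phi_i$ $\mathbb Q$-linearly to $V_i\oplus\bigoplus_j\mathbb Qh_{ij}$, and then to $\mathbb R^m$ by choosing a $\mathbb Q$-complement. The function
$$g(u):=\rho\Big(\chi[u\ne0]+\sum_i\|\phi_i(u)\|\Big)$$
is a length. It satisfies $g(b-Ax)\ge\rho\,\delta(x)$ for all $b\in\mathcal B$ and $x\in\mathcal Z$. So (2) holds.

Conversely, let $g$ satisfy (2). Fix $i$ and $x\in\mathcal Z$, and take $\kappa$ from Lemma 4.3 for $V_i$. First let $b\in\mathcal B_i$ be interior to its slice, and write $b-Ax=v+\sum_jz_jh_{ij}$. Choose $v'\in V_i$ with $g(v')\le\kappa(1+\|v\|)$, so close to $v$ that $b':=b+v'-v\in\mathcal B_i$. Applying (2) to $b'$ gives
$$\mu_0\le\mu^\top x+\kappa(1+\|v\|)+\sum_j|z_j|\,g(h_{ij})\le\mu^\top x+\rho_i\big(1+\|\phi_i(b)-\Phi_ix\|\big),$$
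where $\rho_i$ does not depend on $x$ or $b$. The map $\phi_i$ is continuous on each coset of $V_i$, so the outer inequality extends to every $b\in\mathcal B_i$.

With $\rho=\max_i\rho_i$, we obtain $\mu^\top x+\rho\,\delta(x)\ge\mu_0$ for $x\notin X$. For $x\in X$ this is validity. Proposition 2.4 and Lemma 2.5 finish the proof. ∎

As an application, we allow polyhedral constraints in the corner relaxation with real data studied in [2].

**Corollary 4.5.** *Let $\mathcal B=\{u\in b+\mathbb Z^m:Mu\le q\}$, where $M$ is rational and $b,q,A$ are real. If $X\ne\emptyset$, then every valid inequality is generated by an integer function.*

*Proof.* Use a single layered set with $V=\{0\}$ and $\Lambda=\mathbb Zb+\mathbb Z^m$. Then $\phi$ takes integer values. Let $T$ be the matrix with columns $\phi(e_1),\dots,\phi(e_m)$, and consider the rational cone
$$\{(r,w):r\ge0,\ \Phi r=Tw,\ Mw\le0\}.$$
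An integer point of this cone has $Ar=w$, by injectivity of $\phi$. Hence $x+tr\in X$ for all $x\in X$ and $t\in\mathbb Z_+$. So if $(\mu;\mu_0)$ is valid, then $\mu^\top r\ge0$ on the whole cone.

Farkas' lemma gives $\lambda$ and $\nu\ge0$ with $\Phi^\top\lambda\le\mu$ and $T^\top\lambda=-M^\top\nu$. For $b+z\in\mathcal B$,
$$\lambda^\top\phi(b+z)=\lambda^\top\phi(b)-\nu^\top Mz\ \ge\ \lambda^\top\phi(b)-\nu^\top(q-Mb)=:\beta.$$
Therefore $\mu^\top x\ge\lambda^\top\Phi x\ge\beta-\|\lambda\|_\infty\operatorname{dist}(\Phi x,\phi(\mathcal B))$ on $\mathcal Z$. Together with validity, this is $\delta$-exactness. ∎

**Example 4.1.** Let $\mathcal B=\frac12+\mathbb Z$ and $A=[\frac12,\sqrt2]$. Then $X=\{(2k+1,0):k\in\mathbb Z_+\}$. Here $\mathcal R=\mathbb R^2_+$, so measurable functions do not describe $\operatorname{conv}(X)$. In the basis $\frac12,\sqrt2$, the matrix $\Phi$ is the identity and $\mathcal R^{\mathbb Z}=\mathbb R_+e_1$. So arbitrary functions do describe it.

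## 5 An Instance Whose Sufficiency Is Independent of ZFC

For $a\in[1,2]$, let $\gamma(a):=(a,\,1/a,\,1/(a+1))$. Call $(a_1,a_2,a_3,a_4)$ *balanced* if
$$1\le a_1<a_2\le a_3<a_4\le2,\qquad a_1+a_4=a_2+a_3.$$
In $\mathbb R^{15}=\mathbb R^3\times(\mathbb R^3)^4$, define
$$\mathcal B':=\{(t_1,t_2,0,\gamma(a_1),\dots,\gamma(a_4)):\ a\text{ balanced},\ t_1\ge0,\ t_1(a_4-a_1)\le1,\ t_2(a_2-a_1)\ge1\},$$
$$\mathcal B'':=\{(t_1,t_2,t_3,0,\dots,0):\ t_1,t_2\ge0,\ t_3-t_1\ge1\}.$$
The strict inequalities in the definition of balanced can be made weak without changing $\mathcal B'$, because of the constraint on $t_2$. Thus $\mathcal B'$ is closed and is defined by linear and quadratic constraints with integer coefficients.

Take $\mathcal B=\mathcal B'\cup\mathcal B''$, $A=[e_1,e_2,e_3]$ and $\mathcal Z=\mathbb Z^3_+$. No point of $\mathcal B'$ lies in the range of $A$. Hence
$$H=\operatorname{conv}(X)=\{x\in\mathbb R^3_+:x_3-x_1\ge1\}.$$

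Our argument draws on the link between the continuum hypothesis (CH) and rational dependence found by Erdős and Kakutani [5]. We use two published results.

- **Lang's theorem** [13]. In a finitely generated integral domain of characteristic zero, the equation $u-v=1$ has finitely many solutions in units.
- **The grid principle** $\mathsf{PG}_2(\aleph_0)$. It states that every coloring of a product of two perfect Polish spaces with countably many colors is constant on some $U\times V$, where $U$ and $V$ are somewhere dense. It holds after adding $(2^{\aleph_0})^+$ Cohen reals to any model of ZFC [12, Theorem A(3)].

**Lemma 5.1.** *Assume CH. There is a length $g$ on $\mathbb R$ such that, for every balanced quadruple $a$, one of the twelve entries $u$ of $\gamma(a_1),\dots,\gamma(a_4)$ satisfies $g(u)\ge1/(a_4-a_1)$.*

*Proof.* By CH, $\mathbb R$ has a transcendence basis $(\tau_\alpha)_{\alpha<\omega_1}$ over $\mathbb Q$. Let $F_\alpha$ be the field of reals algebraic over $\mathbb Q(\tau_\beta:\beta<\alpha)$, and put $F_{-1}=\{0\}$. These sets are countable, the chain is continuous at limit ordinals, and its union is $\mathbb R$. So every nonzero real lies in $F_{\alpha+1}\setminus F_\alpha$ for a unique $\alpha\ge-1$, which we call its *level*.

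Choose $\mathbb Q$-subspaces $W_\alpha$ with $F_{\alpha+1}=F_\alpha\oplus W_\alpha$. Then $\mathbb R=\bigoplus_\alpha W_\alpha$, and we write $u_\alpha$ for the components of $u$. Each $W_\alpha$ is countable, so it is the union of a chain of finitely generated subgroups
$$\{0\}=M_{\alpha,0}\subseteq M_{\alpha,1}\subseteq\cdots.$$
Let $T_{\alpha,j}$ be the set of $a\in[1,2]$ of level $\alpha$ such that all entries of $\gamma(a)$ lie in $F_\alpha+M_{\alpha,j}$. Note that $T_{\alpha,0}=\emptyset$.

*Each $T_{\alpha,j}$ is finite.* If $\alpha=-1$ and $a\in T_{\alpha,j}$, then $a$ and $a+1$ are units of the finitely generated domain $\mathbb Z[M_{-1,j}]$. Lang's theorem applies.

If $\alpha\ge0$, we use the classical divisor argument for unit equations. The field $K=F_\alpha(\tau_\alpha,M_{\alpha,j})$ is a function field of one variable over $F_\alpha$, and $F_\alpha$ is algebraically closed in $K$. Nonzero elements of $K$ therefore have divisors, and two with the same divisor differ by a factor in $F_\alpha$ [14, Chapter 1]. Let $\Delta$ be the sum of the pole divisors of a finite set of nonzero generators of $M_{\alpha,j}$. Every nonzero element of $F_\alpha+M_{\alpha,j}$ has divisor at least $-\Delta$.

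For $a\in T_{\alpha,j}$, this applies to $a$, $a+1$ and their inverses. So the divisors of $a$ and $a+1$ lie between $-\Delta$ and $\Delta$, which leaves finitely many possibilities. Suppose $a,a'\in T_{\alpha,j}$ give the same two divisors. Then $a'=\lambda a$ and $a'+1=\nu(a+1)$ with $\lambda,\nu\in F_\alpha$, so $(\lambda-\nu)a=\nu-1$. Since $a\notin F_\alpha$, we get $\lambda=\nu=1$ and $a'=a$. This proves finiteness.

*Construction of $g$.* Let $w_{\alpha,j}$ be the maximum of $1/|a-a'|$ over distinct $a,a'\in T_{\alpha,j}$, or $0$ if there is no such pair. It is finite and nondecreasing in $j$, and $w_{\alpha,0}=0$. Let $j_\alpha(u)$ be the least $j$ with $u_\alpha\in M_{\alpha,j}$, and set
$$g(u):=\max_\alpha w_{\alpha,j_\alpha(u)}.$$
Only finitely many terms are nonzero. Since the $M_{\alpha,j}$ are nested subgroups, $g(u+u')\le\max\{g(u),g(u')\}$ and $g(-u)=g(u)$. Thus $g$ is a length.

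*The bound.* The equation $a_1+a_4=a_2+a_3$ is a linear relation with nonzero integer coefficients among the three or four distinct values $a_i$. Hence their highest level $\alpha$ is attained by two distinct values $a,a'$. The six entries of $\gamma(a)$ and $\gamma(a')$ lie in the field $F_{\alpha+1}$. Choose such an entry $u$ for which $j:=j_\alpha(u)$ is largest. Then $a,a'\in T_{\alpha,j}$, and
$$g(u)\ge w_{\alpha,j}\ge\frac1{|a-a'|}\ge\frac1{a_4-a_1}.\qquad∎$$

**Theorem 5.2.** *For the instance above:*

(i) *If CH holds, every valid inequality is generated by an integer function, and $P^1=H$.*

(ii) *If CH fails, no integer CGF generates the facet inequality $x_3-x_1\ge1$.*

(iii) *If $\mathsf{PG}_2(\aleph_0)$ holds, then $(1,3,1)\in P^1\setminus H$.*

*Proof.* (i) With $g$ from Lemma 5.1, define
$$\pi(u):=u_3-u_1+\max_{4\le k\le15}g(u_k)+\chi[(u_4,\dots,u_{15})\ne0].$$
This function is subadditive and $\pi(0)=0$. On $\mathcal B''$ it equals $t_3-t_1\ge1$. On $\mathcal B'$ it is at least $-t_1+1/(a_4-a_1)+1\ge1$. So $\pi$ is an integer CGF.

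Its values at $e_1,e_2,e_3$ are $-1,0,1$, so it generates $x_3-x_1\ge1$. By Farkas' lemma, any valid $(\mu;\mu_0)$ has $\mu\ge\lambda(-1,0,1)$ and $\mu_0\le\lambda$ for some $\lambda\ge0$. It is therefore generated by $\lambda\pi$.

For (ii) and (iii), let $\pi$ be any integer CGF. Let $\iota_i:\mathbb R^3\to\mathbb R^{15}$ be the embedding into the block occupied by $\gamma(a_i)$. Color $a\in[1,2]$ with the least natural number that is at least $\max_{i\le4}\pi(\iota_i\gamma(a))$.

Take $u<u'$ in $[1,\frac32]$ and $v<v'$ in $[0,\frac12]$. The sums $u+v$, $u'+v$, $u+v'$, $u'+v'$, once sorted, form a balanced quadruple with
$$a_4-a_1=(u'-u)+(v'-v),\qquad a_2-a_1=\min\{u'-u,\ v'-v\}.$$
Suppose all four sums have color $\ell$. Let $t_1,t_2\in\mathbb Z_+$ satisfy $t_1(a_4-a_1)\le1\le t_2(a_2-a_1)$. Then $t_1e_1+t_2e_2+\sum_i\iota_i\gamma(a_i)\in\mathcal B'$, and validity gives
$$t_1\pi(e_1)+t_2\pi(e_2)+4\ell\ge1.\tag{5}$$

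(ii) We use the pigeonhole argument of Erdős and Hajnal for monochromatic rectangles. Fix $U\subseteq[1,\frac32]$ of size $\aleph_1$. For each $v\in[0,\frac12]$, some color occurs infinitely often on $U+v$. As $2^{\aleph_0}>\aleph_1$, a single color $\ell$ has this property for more than $\aleph_1$ values of $v$.

Let $k$ be a positive integer. Each of these $v$ admits $u<u'$ in $U$ with $u'-u<1/(2k)$ such that $u+v$ and $u'+v$ have color $\ell$. There are only $\aleph_1$ pairs in $U$, so one pair serves infinitely many $v$. Two of those, $v<v'$, satisfy $v'-v<1/(2k)$. Hence (5) holds with $t_1=k$ and all sufficiently large $t_2$. If $\pi(e_1)\le-1$ and $\pi(e_2)\le0$, it follows that $4\ell-k\ge1$ for every $k$. This is impossible.

(iii) Give $(u,v)\in[1,\frac32]\times[0,\frac12]$ the color of $u+v$. There is a set $U\times V$ of a single color $\ell$, with $U$ and $V$ each dense in some interval. For every large $k$, we can choose $u<u'$ in $U$ and $v<v'$ in $V$ with both differences in $(\frac1{3k},\frac1{2k})$. Then (5) holds with $(t_1,t_2)=(k,3k)$. Dividing by $k$ and letting $k\to\infty$ gives $\pi(e_1)+3\pi(e_2)\ge0$.

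Also $\pi(e_3)\ge1$, since $e_3\in\mathcal B$. So $(1,3,1)$ satisfies the cut of every integer CGF, but it violates $x_3-x_1\ge1$. ∎

**Corollary 5.3.** *Assume ZFC is consistent. For this instance, the statements "every valid cut is generated by an integer CGF" and "$P^1=H$" are each independent of ZFC. Neither is provably equivalent in ZFC to a sentence of second-order arithmetic.*

*Proof.* Start with a model of $\mathsf{PG}_2(\aleph_0)$. Both statements fail there by Theorem 5.2(iii). Collapse the continuum to $\aleph_1$ using countable conditions. This forces CH and adds no reals; see [8]. Both statements hold in the extension by Theorem 5.2(i). The two models have the same reals, so they satisfy the same sentences of second-order arithmetic. ∎

For semialgebraic data with integer coefficients, the conditions of [11], Theorem 3.1 and Proposition 4.1 involve only points and sequences of points. They are therefore sentences of second-order arithmetic. Corollary 5.3 shows that no condition of this kind can be proved in ZFC to characterize sufficiency for arbitrary integer CGFs and all closed sets $\mathcal B$. A restriction on the functions, as in Proposition 4.1, or on the set, as in Theorem 4.4, is needed.
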